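\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\Box$\bigskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Roots of random matrix orthogonal polynomials:\\ Moore--Read densities and bulk limits\\ with two Dyson indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We draw the first $2n-1$ moments of a measure on $[0,1]$ uniformly from the moment space. The measure takes its values in the
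nonnegative definite real, complex or quaternion $r\times r$ matrices, or in the Lorentz cone of $\mathbb{R}^m$, $m\ge3$. We find the
joint density of the roots of the $n$th orthogonal polynomial. For the Lorentz cone it is the Moore--Read density, proportional to
$\prod_{i<j}|x_i-x_j|^m\Pf(1/(x_i-x_j))^2$. If the cone is fixed and $n\to\infty$, the rescaled roots near any point of $(0,1)$
converge to a stationary point process, which is described by a matrix diffusion. Except in the scalar case, this process has two
different Dyson indices. One governs the repulsion of close points, and a larger one governs the fluctuations of counts and the
probability of large gaps. For complex matrices the indices are $2$ and $4$, for every $r\ge2$.
\end{abstract}

\section{Introduction}

Let $\mu$ be a measure on $[0,1]$ whose values are nonnegative definite matrices from a real vector space $V$, with total mass $I$.
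Its moments and the moment space of order $L$ are
\begin{equation}\label{1.1}
C_k=\int_0^1x^k\,\mu(dx),\qquad \M_L=\{(C_1,\dots,C_L)\}\subset V^L .
\end{equation}
The study of a uniformly distributed point of $\M_L$ began with Chang, Kemperman and Studden (1993), who took $V=\mathbb{R}$. In this
case Birke and Dette (2008) discovered a link to random matrices. Using the models of Killip and Nenciu (2004), they showed that the
roots of the $n$th orthogonal polynomial of a uniform point of $\M_{2n-1}$ have a density proportional to
\begin{equation}\label{1.2}
|\Delta(x)|^4,\qquad \Delta(x)=\prod_{i<j}(x_i-x_j).
\end{equation}
The roots thus form a symplectic ensemble, and the single Dyson index $4$ describes their behaviour on all scales.

For matrix measures, canonical moments were introduced by Dette and Studden (2002), and Dette and Nagel (2012) proved that they are
independent under the uniform distribution. The limiting empirical distribution of the roots has been found for related block
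tridiagonal models [see Dette and Reuther (2010) and Guhlich, Nagel and Dette (2010)]. The closest work to ours is Rider and Valk\'o
(2024). For real and complex block models of Hermite and Laguerre type they expressed the eigenvalue density through moments of a
random Vandermonde-like determinant. They evaluated these moments in special cases, obtaining Pfaffians for $2\times2$ blocks, and
derived limit processes at the edges of the spectrum. To our knowledge, no bulk limit has been established for block ensembles of this
kind, apart from the cases which reduce to classical ensembles.

In this paper we determine the exact law and the bulk limit of the roots for all cones of real, complex and quaternion matrices and
for all Lorentz cones. Each cone has a rank $r$ and a constant $\beta$, equal to $1$, $2$, $4$ for matrices and to $m-2$ for the
Lorentz cone of $\mathbb{R}^m$, where $r=2$. Section 2 introduces a family of distributions on $\M_{2n-1}$ which contains the uniform
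one, and describes the roots by a Markov chain of unitary matrices. Section 3 gives their joint density. For a uniform point and the
Lorentz cone, (\ref{1.2}) is replaced by
\begin{equation}\label{1.3}
|\Delta(x)|^m\,\Pf\Big(\frac1{x_i-x_j}\Big)^2 .
\end{equation}
For even $m$ this is the squared wave function of the quantum Hall state of Moore and Read (1991) at filling $2/m$, restricted to an
interval. Hence these densities are generated by independent random variables for every integer $m\ge3$, and their normalizing
constants can be computed.

The main results are in Section 4. For a fixed cone, the rescaled roots near any $x_0\in(0,1)$ converge to a stationary point
process which does not depend on $x_0$. Let $N(\lambda)$ be its number of points in $(0,\lambda]$, with the scale chosen so that
$\E N(\lambda)=r\lambda/2\pi$. For the uniform distribution and $r\ge2$ we prove that
\begin{equation}\label{1.4}
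\begin{aligned}
&\PP(N(\lambda)\ge2)\asymp\lambda^{\beta+2}&&(\lambda\to0),\\
&\operatorname{Var}N(\lambda)\sim\frac{2\log\lambda}{\beta^*\pi^2},\qquad
\log\PP(N(\lambda)=0)\sim-\frac{\beta^*}{64}(r\lambda)^2&&(\lambda\to\infty),
\end{aligned}
\end{equation}
together with a central limit theorem, where
$$
\beta^*=\frac{4+2\beta(r-1)}{r}>\beta .
$$
The pair $(\beta,\beta^*)$ is $(1,2+2/r)$ for real matrices, $(2,4)$ for complex matrices, $(4,8-4/r)$ for quaternion matrices and
$(m-2,m)$ for (\ref{1.3}). So the index in (\ref{1.2}) splits into two, and the limits are not Sine processes of any index.

The use of phases and of a limiting diffusion follows the scalar theory of Killip and Stoiciu (2009) and Valk\'o and Vir\'ag (2009).
Scalar versions of the fluctuation and gap results are due to Killip (2008), Kritchevski, Valk\'o and Vir\'ag (2012) and Valk\'o and
Vir\'ag (2010). Matrix diffusions of a similar form occur for Schr\"odinger operators on long boxes [see Valk\'o and Vir\'ag (2014)].
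We do not treat the endpoints of the interval, growing $r$, or the Hermite and Laguerre block models.

\section{Random coefficients in a matrix recurrence relation}

Throughout, $V$ is one of the following spaces of Hermitian complex $d\times d$ matrices.
\begin{itemize}
\item[(M)] The Hermitian $r\times r$ matrices over $\mathbb{F}=\mathbb{R},\mathbb{C},\mathbb{H}$, with $\beta=1,2,4$ and $d=r,r,2r$.
\item[(L)] The matrices $tI+\sum_{k=1}^{m-1}y_kE_k$ with $(t,y)\in\mathbb{R}^m$, where $m\ge3$ and the $E_k$ are fixed Hermitian
matrices with $E_kE_l+E_lE_k=2\delta_{kl}I$. The eigenvalues are $t\pm|y|$, so the nonnegative definite elements form the Lorentz
cone $t\ge|y|$. Here $r=2$ and $\beta=m-2$.
\end{itemize}
The cases $m=3,4,6$ of (L) are isomorphic to (M) with $r=2$. An element of $V$ has $r$ eigenvalues, each repeated $d/r$ times, and
{\it we divide all ranks and multiplicities by $d/r$}. Accordingly, $\tr$ is $r/d$ times the usual trace, and $\det=(\Det)^{r/d}$ on
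nonnegative definite matrices, where $\Det$ is the usual determinant. We write $\langle a,b\rangle=\tr(a^*b)$ and
$|a|^2=\langle a,a\rangle$, and $\|a\|$ is the operator norm. Put
$$
\sigma=1+\beta(r-1)/2 .
$$

We need some standard facts about Euclidean Jordan algebras [see Faraut and Kor\'anyi (1994)]. The spaces $V$ and $V+\ii V$ are closed
under $(a,b)\mapsto aba$ and under functional calculus. We have $\dim V=r\sigma$ and $\sum_ee^2=\sigma I$, where $e$ runs through an
orthonormal basis of $V$. For positive definite $a\in V$ the map $b\mapsto aba$ on $V$ has determinant $(\det a)^{2\sigma}$. The
unitary elements of $V+\ii V$ form the compact connected manifold $\Sigma=\exp(\ii V)$. The maps
\begin{equation}\label{2.1}
Y\mapsto kYk\qquad(k\in\Sigma)
\end{equation}
include the rotations $Y\mapsto e^{\ii\psi}Y$ and generate a transitive group on $\Sigma$. Under its unique invariant probability
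measure $\nu$, the eigenphases have a density proportional to $\prod_{j<k}|e^{\ii\psi_j}-e^{\ii\psi_k}|^\beta$.

For a point of $\M_{2n-1}$ let $H_l=(C_{i+j+l})_{i,j=0}^{n-1}$, $l=0,1$. If $H_0>0$, the monic matrix orthogonal polynomial $P_n$ is
well defined, and $\Det P_n(x)=\Det(xH_0-H_1)/\Det H_0$. The zeros $X_1,\dots,X_{rn}$ of this determinant are the {\it roots} of
$P_n$. For $\gamma\ge0$ let $\PP_\gamma$ be the distribution on $\M_{2n-1}$ with density proportional to
$(\det H_0)^{\gamma-\gamma_0}$, and put
\begin{equation}\label{2.2}
\gamma_0=2\sigma-\frac{\beta r}2,\qquad \kappa=\gamma+\frac{\beta r}2,\qquad \beta^*=\frac{2\kappa}r=\beta+\frac{2\gamma}r .
\end{equation}
Lemma \ref{L2.2} shows that the density is integrable. The uniform distribution corresponds to $\gamma=\gamma_0$, that is
$\kappa=2\sigma$.

The {\it velocity} of a smooth path $Y(s)$ in $\Sigma$ is $\Lambda=-\ii Y^*Y'$. We call the path {\it increasing} if $\Lambda>0$,
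and $\varphi=\int\tr\Lambda\,ds$ its {\it phase}. The $r$ eigenphases of an increasing path can be labelled so that they are
continuous and strictly increasing. Their total increment is $\varphi$, and the length of the path is at most $\varphi$. If $N$ is the
number of $s\in(a,b]$ at which $Y(s)$ has the eigenvalue $1$, counted with multiplicity, then
\begin{equation}\label{2.3}
2\pi N=\varphi+\omega(Y(a))-\omega(Y(b)),
\end{equation}
where $\omega(Y)$ is the sum of the eigenphases of $Y$, taken in $[0,2\pi)$.

Let $U(d,d)$ be the group preserving the form $\operatorname{diag}(I,-I)$. It acts on unitary matrices by
$T\cdot Y=(T_{11}Y+T_{12})(T_{21}Y+T_{22})^{-1}$. Evaluating the form on $\binom YI$ and its derivative shows that $T$ transforms
velocities by
\begin{equation}\label{2.4}
\Lambda\mapsto Q^*\Lambda Q,\qquad Q=(T_{21}Y+T_{22})^{-1},\qquad \|Q^{-1}\|\le\|T\| .
\end{equation}
For $\alpha\in V$ with $\|\alpha\|<1$ let $\rho=(I-\alpha^2)^{1/2}$ and
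$$
\Phi_\alpha(w)=\alpha+\rho\,w(I+\alpha w)^{-1}\rho .
$$
This is the action of $\rho^{-1}\left(\begin{smallmatrix}I&\alpha\\ \alpha&I\end{smallmatrix}\right)\in U(d,d)$. It preserves the
contractions in $V$ and in $V+\ii V$, and hence $\Sigma$. It fixes $\pm I$, and its inverse is $\Phi_{-\alpha}$.

We obtain canonical moments from the matrix Schur algorithm [see Damanik, Pushnitski and Simon (2008)]. Put $x=(1+\cos\theta)/2$ and
$$
F(z)=I+2\sum_{k\ge1}z^k\int\cos(k\theta)\,d\mu,\qquad f_0=(F-I)(F+I)^{-1}.
$$
By the Herglotz theorem, $\mu\mapsto f_0$ is a bijection onto the holomorphic contractions on the unit disc which vanish at $0$ and
have Taylor coefficients in $V$. By the Schwarz lemma the relations
\begin{equation}\label{2.5}
\alpha_j=f_{j-1}'(0),\qquad f_{j-1}(z)=z\,\Phi_{\alpha_j}(f_j(z))
\end{equation}
define further functions of this class as long as $\|\alpha_j\|<1$. Conversely, strict contractions $\alpha_1,\dots,\alpha_L\in V$ and
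any $f_L$ of the class determine a measure. Comparing coefficients gives
\begin{equation}\label{2.6}
C_j=2^{1-2j}\rho_1\cdots\rho_{j-1}\,\alpha_j\,\rho_{j-1}\cdots\rho_1+(\mbox{a function of }\alpha_1,\dots,\alpha_{j-1}).
\end{equation}
So the strict contractions $\alpha_1,\dots,\alpha_L$ parametrize $\M_L$ up to a null set, and $p_j=(I+\alpha_j)/2$ are the canonical
moments. The choice $f_L=0$ gives a measure with a positive definite density, so that $H_0>0$ at all these points.

Now let $L=2n-1$, reverse the order by setting $A_j=\alpha_{2n-j}$, and define
\begin{equation}\label{2.7}
U_1(\theta)=-e^{\ii\theta}I,\qquad U_{j+1}(\theta)=e^{\ii\theta}\,\Phi_{A_j}(U_j(\theta)).
\end{equation}
By (\ref{2.4}) these paths are increasing, with velocities
\begin{equation}\label{2.8}
\Lambda_1=I,\qquad\Lambda_{j+1}=I+Q_j^*\Lambda_jQ_j,\qquad Q_j=(I+A_jU_j)^{-1}(I-A_j^2)^{1/2}.
\end{equation}

\begin{lemma}\label{L2.1}
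The roots of $P_n$ are the points $(1+\cos\theta)/2$, $\theta\in(0,\pi)$, for which $U_{2n}(\theta)$ has the eigenvalue $1$, with the
same multiplicities. They carry a $V$-valued measure with moments $C_0,\dots,C_{2n-1}$, whose weights have ranks equal to these
multiplicities.
\end{lemma}

\begin{proof}
Take $f_{2n-1}(z)=-zI$, which corresponds to $\alpha_{2n}=-I$. Then $f_0$ is rational and $f_0(e^{\ii\theta})=U_{2n}(\theta)$ is
unitary. Hence the measure is atomic, and its atoms correspond to the poles of $F=(I+f_0)(I-f_0)^{-1}$. As $\Lambda_{2n}>0$, the rank
of the residue at $e^{\ii\theta}$ is the multiplicity of the eigenvalue $1$ of $U_{2n}(\theta)$. Each $\Phi_\alpha$ is homotopic to
the identity, so the phase of $U_{2n}$ over a period is $4\pi rn$, and the total multiplicity is $2rn$. Since
$U_{2n}(0)=U_{2n}(\pi)=-I$ and $U_{2n}(-\theta)=U_{2n}(\theta)^*$, half of it lies in $(0,\pi)$.

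Splitting the weights into $dn$ terms $vv^*$ with $v\in\mathbb{C}^d$, we can write $H_l=KX^lK^*$, where $K$ is square and $X$ is the
diagonal matrix of the atoms. The matrix $K$ is invertible because $H_0>0$. Therefore the atoms are the roots.
\end{proof}

\begin{lemma}\label{L2.2}
Under $\PP_\gamma$ the matrices $A_1,\dots,A_{2n-1}$ are independent. On $\{\|A\|<1\}$ the density of $A_j$ is proportional to
$\det(I-A)^{a_j}\det(I+A)^{b_j}$, where
$$
a_j=b_j=\frac{\kappa(j-1)}2\quad(j\mbox{ odd}),\qquad a_j=\frac{\kappa(j-2)}2+\sigma,\quad b_j=\frac{\kappa j}2-\sigma\quad(j\mbox{ even}).
$$
\end{lemma}

\begin{proof}
By (\ref{2.6}) the Jacobian of the parametrization is proportional to $\prod_j\det(I-\alpha_j^2)^{\sigma(2n-1-j)}$. The Schur
complement of $(C_{i+j})_{i,j<k}$ in $(C_{i+j})_{i,j\le k}$ equals $C_{2k}$ minus a function of the lower moments. It vanishes for
$\alpha_{2k}=-I$, because the measure then has total rank $rk$ by Lemma \ref{L2.1}. So it is equal to
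$2^{1-4k}\rho_1\cdots\rho_{2k-1}(I+\alpha_{2k})\rho_{2k-1}\cdots\rho_1$, and
$$
\det H_0=\mbox{const}\cdot\prod_{k=1}^{n-1}\Big\{\det(I+\alpha_{2k})\prod_{j<2k}\det(I-\alpha_j^2)\Big\}.
$$
Now collect the exponents, using $\gamma-\gamma_0=\kappa-2\sigma$. All of them exceed $-1$, which gives integrability.
\end{proof}

The law of $A_j$ does not depend on $n$, so (\ref{2.7}) is a single Markov chain. For large $j$ the density of $A_j$ is close to a
multiple of $\exp\{-\kappa j|A|^2/2+(b_j-a_j)\tr A\}$. Laplace's method gives, for $a,b\in V$, every $q>0$ and $j\to\infty$,
\begin{equation}\label{2.9}
\begin{gathered}
\E A_j=\frac{\tau_j}jI+O(j^{-3/2}),\qquad
\E\langle A_j,a\rangle\langle A_j,b\rangle=\frac{\langle a,b\rangle}{\kappa j}+O(j^{-3/2}),\\
\E\Big(\frac{\|A_j\|}{1-\|A_j\|}\Big)^q=O(j^{-q/2}).
\end{gathered}
\end{equation}
Here $\tau_j=(b_j-a_j)/\kappa$ depends only on the parity of $j$.

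\section{The joint distribution of the roots}

It is convenient to drop the normalization of the mass. For positive definite $S_0\in V$ put $S_k=S_0^{1/2}C_kS_0^{1/2}$. This does
not change the roots, it multiplies $\det H_0$ by $(\det S_0)^n$, and $dS=(\det S_0)^{\sigma(2n-1)}dS_0\,dC$. Consequently, for any
$c>0$, the roots have the same law under $\PP_\gamma$ as under the normalization of the finite measure
\begin{equation}\label{3.1}
e^{-c\tr S_0}(\det H_0)^{\gamma-\gamma_0}\,dS_0\cdots dS_{2n-1}
\end{equation}
on the cone of all moment vectors. The roots are listed in random order.

The first result is the Jacobi counterpart of the general formula of Rider and Valk\'o (2024), and it rests on the same block
tridiagonalization. For $\gamma=0$ it gives a classical Jacobi ensemble [compare Gamboa, Nagel and Rouault (2018)].

\begin{theorem}\label{T3.1}
In case {\rm(M)}, the density of the roots under $\PP_\gamma$ is proportional to
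$$
|\Delta(x)|^\beta\ \E\Big[\det\Big(\sum_{i=1}^{rn}x_i^{k+l}u_iu_i^*\Big)_{k,l=0}^{n-1}\Big]^\gamma,\qquad x\in[0,1]^{rn},
$$
where $u_1,\dots,u_{rn}$ are independent standard Gaussian vectors in $\mathbb{F}^r$ and the power is taken inside the expectation.
\end{theorem}

\begin{proof}
Let $X$ be a Hermitian $rn\times rn$ matrix and $U$ an $rn\times r$ matrix over $\mathbb{F}$, and put $S_k=U^*X^kU$. We first compute
the image of $dX\,dU$. The image of $dU$ under $U\mapsto D_0=U^*U$ is a multiple of $(\det D_0)^{\beta rn/2-\sigma}dD_0$. A unitary
matrix depending only on $U$ moves $U$ to $\binom{D_0^{1/2}}0$, and conjugation by it preserves $dX$. Write the conjugated matrix as
$\left(\begin{smallmatrix}B_0&U_1^*\\U_1&X_1\end{smallmatrix}\right)$ and repeat the step with $(X_1,U_1)$. We arrive at a block
tridiagonal matrix with diagonal blocks $B_k$ and off-diagonal blocks $D_k^{1/2}$, and at the measure
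$$
\mbox{const}\cdot\prod_{k=0}^{n-1}(\det D_k)^{\beta r(n-k)/2-\sigma}\,dD_k\,dB_k .
$$
Let $R_k=D_k^{1/2}\cdots D_0^{1/2}$ and $R_{-1}=I$. Up to functions of the earlier blocks, $S_{2k}=R_{k-1}^*D_kR_{k-1}$ and
$S_{2k+1}=R_k^*B_kR_k$. The blocks therefore parametrize $\{S:H_0>0\}$, and
$$
dS=\prod_{k=0}^{n-1}(\det D_k)^{\sigma(2n-2k-1)}dD_k\,dB_k,\qquad\det H_0=\prod_{k=0}^{n-1}(\det D_k)^{n-k}.
$$
So the image of $dX\,dU$ is a multiple of $(\det H_0)^{-\gamma_0}dS$.

We have $H_l=K^*X^lK$ with $K=(U,XU,\dots,X^{n-1}U)$. Hence the roots are the eigenvalues of $X$, and $S$ is a moment vector on
$[0,1]$ exactly if they lie in $[0,1]$. Thus (\ref{3.1}) is a multiple of the image of $e^{-c\tr U^*U}(\det H_0)^\gamma dX\,dU$,
restricted to this event. Diagonalizing $X$ turns $dX\,dU$ into $|\Delta(x)|^\beta dx\prod_idu_i$, where the $u_i^*$ are the rows of
$U$ in the eigenbasis.
\end{proof}

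For a general Lorentz cone there is no ambient matrix ensemble to tridiagonalize, and we compute the Jacobian directly. The diagonal
entries of the antisymmetric matrices below are zero.

\begin{theorem}\label{T3.2}
In case {\rm(L)}, the $2n$ roots associated with a uniformly distributed point of $\M_{2n-1}$ have the density
$$
\frac1{Z_n}\,|\Delta(x)|^m\,\Pf\Big(\frac1{x_i-x_j}\Big)^2,\qquad x\in[0,1]^{2n}.
$$
With $\sigma=m/2$ and $G(s)=\Gamma(s)\Gamma(s-\sigma+1)$, the normalizing constant is
$$
Z_n=\frac{(2n)!\;G(2n\sigma)}{\{m(m-1)\}^n\,\Gamma(\sigma)^{2n}}\ \prod_{j=1}^{2n-1}\frac{G(j\sigma)^2}{G(2j\sigma)} .
$$
\end{theorem}

\begin{proof}
Use the coordinates $w=(t,y)$ on $V$ and the form $[w,w']=tt'-y\cdot y'$. The measure in Lemma \ref{L2.1} has total rank $2n$. An
atom of rank two depends on $m+1$ parameters, whereas two atoms of rank one depend on $2m>m+1$. So almost every moment vector is of the
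form
$$
S_k=\sum_{i=1}^{2n}x_i^kw_i\qquad(0\le k<2n)
$$
with distinct $x_i\in(0,1)$ and with $[w_i,w_i]=0$, $t_i>0$. This representation is unique up to order: the $x_i$ must be the roots,
as in the proof of Lemma \ref{L2.1}, and they determine the $w_i$.

Consider the map $(x,w)\mapsto(S,([w_i,w_i])_i)$ between spaces of dimension $2n(m+1)$. The block $\partial S/\partial w$ of its
derivative has determinant $\pm\Delta(x)^m$. If $\ell_i$ are the Lagrange polynomials of the nodes, then
$\partial S_k/\partial x_j=\sum_ix_i^k\,\ell_i'(x_j)w_j$. The Schur complement of the block therefore has the entries
$-2[w_i,w_j]\ell_i'(x_j)$. Its diagonal vanishes on the cone, and for $i\ne j$ we have
$\ell_i'(x_j)=\chi'(x_j)/\{\chi'(x_i)(x_j-x_i)\}$ with $\chi(z)=\prod_l(z-x_l)$. The factors $\chi'$ cancel in the determinant, and we
obtain
\begin{equation}\label{3.2}
dS=\frac{|\Delta(x)|^m}{(2n)!}\,\Det\Big(\frac{2[w_i,w_j]}{x_i-x_j}\Big)\prod_{i=1}^{2n}dx_i\ \delta([w_i,w_i])\,dw_i .
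\end{equation}
The determinant is the square of a Pfaffian, so it is nonnegative. Write $w_i=t_i(1,n_i)$ with $n_i\in S^{m-2}$. Then
$[w_i,w_j]=t_it_j(1-n_i\cdot n_j)$ and $\delta([w,w])dw=\frac12t^{m-3}dt\,dn$. Multiplying (\ref{3.2}) by $e^{-\sum t_i}$ and
integrating over the weights gives the density
\begin{equation}\label{3.3}
\frac{\{\Gamma(m)|S^{m-2}|\}^{2n}}{(2n)!}\,|\Delta(x)|^m\ \E\Det\Big(\frac{1-n_i\cdot n_j}{x_i-x_j}\Big),
\end{equation}
where the $n_i$ are independent and uniform.

Expand the determinant into cycles. The expectation of the numerators factorizes over the cycles, and each factor depends only on the
length of its cycle. On a fixed set of at least three indices, the sum of $\prod_i(x_i-x_{\pi(i)})^{-1}$ over all cyclic permutations
$\pi$ is zero. Indeed, inserting a point $x$ between consecutive points $x_a,x_b$ of a cycle multiplies the product by
$(x-x_b)^{-1}-(x-x_a)^{-1}$, and these factors sum to zero around the cycle. Thus only products of $n$ transpositions contribute, and
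the same is true of $\Det(1/(x_i-x_j))$. Since $\E(1-n_1\cdot n_2)^2=m/(m-1)$, the expectation in (\ref{3.3}) equals
$\{m/(m-1)\}^n\Pf(1/(x_i-x_j))^2$. In view of (\ref{3.1}), this proves the form of the density.

For the constant we use the gamma and beta integrals of the cone [see Faraut and Kor\'anyi (1994), Chapter VII]. With
$c=\pi^{\sigma-1}/2$ they read
$$
\int_{w>0}e^{-t}(\det w)^{s-\sigma}dw=4^sc\,G(s),\qquad\int_{0<p<I}\det(p-p^2)^{s-\sigma}dp=c\,\frac{G(s)^2}{G(2s)} .
$$
By (\ref{2.6}), $dC=\prod_j\det(p_j-p_j^2)^{\sigma(2n-1-j)}dp_j$. So the total mass of (\ref{3.3}) is
$$
2^{2nm}c^{2n}G(2n\sigma)\prod_{j=1}^{2n-1}\frac{G(j\sigma)^2}{G(2j\sigma)}.
$$
The duplication formula gives $\Gamma(m)|S^{m-2}|=(m-1)2^mc\,\Gamma(\sigma)$, and the value of $Z_n$ follows.
\end{proof}

\section{Asymptotic local distribution of the roots}

In this section $V$ is any of the spaces (M) or (L), and $\gamma\ge0$ is fixed. We begin with the limiting object. Let
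$Z=(Z'+\ii Z'')/\sqrt2$, where $Z'$ and $Z''$ are independent standard Brownian motions in $V$. For $\delta\in(0,1)$ and
$\lambda\in\mathbb{R}$ consider the linear It\^o equation
\begin{equation}\label{4.1}
dT_t=\Big\{\ii\lambda\begin{pmatrix}I&0\\0&0\end{pmatrix}dt+\frac1{\sqrt{\kappa t}}\begin{pmatrix}0&dZ\\dZ^*&0\end{pmatrix}
+\frac{\sigma}{2\kappa t}\,dt\Big\}T_t,\qquad T_\delta=I,
\end{equation}
on $[\delta,1]$. The solution $T_t(\lambda)$ is analytic in $\lambda$. It lies in $U(d,d)$ and preserves $\Sigma$, being a limit of
such matrices by Lemma \ref{L4.2} below. Let $Y_\delta\sim\nu$ be independent of $Z$ and put $Y_t(\lambda)=T_t(\lambda)\cdot Y_\delta$.
Since $dZ\,dZ^*=\sigma I\,dt$, It\^o's formula gives
\begin{equation}\label{4.2}
dY=\ii\lambda Y\,dt+\frac{dZ-Y\,dZ^*\,Y}{\sqrt{\kappa t}}-\frac\sigma{\kappa t}Y\,dt .
\end{equation}
By (\ref{2.4}) the path $\lambda\mapsto Y_t(\lambda)$ is increasing for $t>\delta$. At $t=1$ its velocity satisfies
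\begin{equation}\label{4.3}
\Lambda(\lambda)\ge\Big(\int_\delta^1\|T_1(\lambda)T_s(\lambda)^{-1}\|^{-2}ds\Big)I .
\end{equation}
We denote by $\xi^\delta$ the point process of all $\lambda$ for which $Y_1(\lambda)$ has the eigenvalue $1$, with multiplicities.

Three properties of (\ref{4.2}) will be used. First, the maps (\ref{2.1}) preserve the law of $Z$, and hence that of the whole family
$Y_t(\lambda)$. So each $Y_t(\lambda)$ has the law $\nu$. Moreover, {\it $Y_1(0)$ is independent of every functional of the family
which is invariant under these maps}, because weighting by a bounded nonnegative such functional leaves its law invariant. Similarly,
the substitution $(Y,Z,\lambda)\mapsto(Y^*,Z^*,-\lambda)$ shows that the law of $\xi^\delta$ is symmetric under reflection.

Second, for $\lambda=0$ the process is a homogeneous diffusion on $\Sigma$ in the time $\log t$. It is elliptic: at $Y=k^2$ its noise
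is a multiple of $k(d\tilde Z-d\tilde Z^*)k$, where $\tilde Z=k^*Zk^*$, and this spans the tangent space $k(\ii V)k$. Its
law therefore converges to $\nu$, uniformly in the starting point.

Third, let $\varphi_t$ be the phase of $Y_t$ over $[0,\lambda]$ and let $D_t=Y_t(\lambda)-Y_t(0)$. In It\^o's formula for
$\tr\log Y$, the second order term cancels the last term of (\ref{4.2}). Hence $\varphi_\delta=0$ and
\begin{equation}\label{4.4}
d\varphi_t=r\lambda\,dt+dM_t,\qquad dM_t=\frac{2\operatorname{Im}\langle D_t,dZ\rangle}{\sqrt{\kappa t}},\qquad
d\langle M\rangle_t=\frac{2|D_t|^2}{\kappa t}\,dt ,
\end{equation}
where $|D_t|\le\min(\varphi_t,2\sqrt r)$. The same computation applies to any interval. By (\ref{2.3}), $\xi^\delta$ has the constant
intensity $(1-\delta)r/2\pi$.

\begin{theorem}\label{T4.1}
As $\delta\to0$, $\xi^\delta$ converges in distribution to a stationary point process $\xi$, whose law depends only on $V$ and
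$\kappa$. For every $x_0\in(0,1)$, under $\PP_\gamma$, the point process
$$
\Big\{\frac{2n\,(X_i-x_0)}{\sqrt{x_0(1-x_0)}}\ :\ i=1,\dots,rn\Big\}
$$
converges in distribution to $\xi$ in the vague topology as $n\to\infty$.
\end{theorem}

The first steps of the chain (\ref{2.7}) are not small, and the noise in (\ref{4.1}) is singular at $t=0$. The following estimate
shows that the dependence of these steps on $\theta$ can be ignored. Put $P_{k,j}=Q_kQ_{k+1}\cdots Q_{j-1}$ and $P_{k,k}=I$.

\begin{lemma}\label{L4.1}
For every compact subset of $(0,\pi)$ there are constants $j_0$ and $C$ with the following property. If $\theta$ belongs to the set,
$j\ge k\ge j_0$, and the recursion (\ref{2.7}) is started at time $k$ from any point of $\Sigma$, then
$\E P_{k,j}P_{k,j}^*\le C(j/k)^{1/2}I$.
\end{lemma}

\begin{proof}
For unitary $U$,
$$
(I+AU)^{-1}(I-A^2)(I+U^*A)^{-1}=I-AU-U^*A+AUAU+U^*AU^*A+\cdots,
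$$
since the two terms $\pm A^2$ cancel. By (\ref{2.9}), $\E[Q_jQ_j^*\mid U_j]=I+j^{-1}h_j(U_j)+O(j^{-3/2})$, where
$$
h_j(U)=-\tau_j(U+U^*)+\kappa^{-1}\sum_e(eUeU+U^*eU^*e).
$$
Fix an integer $\ell$. For $l<\ell$, the matrices $Q_{k+l}-I$ and $U_{k+l}-e^{\ii l\theta}U_k$ are $O(k^{-1/2})$ in each $L^q$ as
$k\to\infty$, uniformly in $U_k$. Telescoping yields
$$
\E[P_{k,k+\ell}P_{k,k+\ell}^*\mid U_k]=I+\frac1k\sum_{l=0}^{\ell-1}h_{k+l}(e^{\ii l\theta}U_k)+O_\ell(k^{-3/2}).
$$
The sum consists of geometric sums with ratios $e^{\pm\ii\theta}$, $-e^{\pm\ii\theta}$ and $e^{\pm2\ii\theta}$. Its norm is therefore
at most a constant $C_1$ which does not depend on $\ell$. Choose $\ell\ge4C_1$, and then $j_0$ so large that the right-hand side is at
most $(1+\ell/(2k))I$ for $k\ge j_0$. Conditioning successively on blocks of length $\ell$, starting with the last one, proves the
assertion. The incomplete block contributes a bounded factor.
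\end{proof}

Let $J=2n$, and let $\theta_J$ be any sequence with a limit in $(0,\pi)$. The matrices
$Y^J_j(\lambda)=e^{-\ii j\theta_J}U_j(\theta_J+\lambda/J)$ satisfy $Y^J_{j+1}=R_j(\lambda)\cdot Y^J_j$, where
$B_j=e^{-\ii j\theta_J}A_j$ and
$$
R_j(\lambda)=\begin{pmatrix}e^{\ii\lambda/J}I&0\\0&I\end{pmatrix}(I-A_j^2)^{-1/2}\begin{pmatrix}I&B_j\\B_j^*&I\end{pmatrix}.
$$

\begin{lemma}\label{L4.2}
Fix $\delta\in(0,1)$. The ordered product $T^J_t(\lambda)$ of the $R_j(\lambda)$ over $\delta J\le j<tJ$ converges in distribution to
$T_t(\lambda)$, uniformly in $t\in[\delta,1]$ and locally uniformly in $\lambda$.
\end{lemma}

\begin{proof}
Up to a remainder of order $j^{-3/2}$ in $L^2$,
$$
R_j(0)-I=\begin{pmatrix}A_j^2/2&B_j\\B_j^*&A_j^2/2\end{pmatrix}.
$$
The sums of $e^{-2\ii j\theta_J}/j$ and $\tau_je^{-\ii j\theta_J}/j$ over $\delta J\le j<tJ$ tend to $0$ uniformly in $t$. By
(\ref{2.9}) and the Lindeberg invariance principle, $\sum B_j$ converges to $\int_\delta^t(\kappa s)^{-1/2}dZ_s$, and $\sum A_j^2$
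converges to $(\sigma/\kappa)\log(t/\delta)I$. So $\sum(R_j(0)-I)$ converges to the driving process of (\ref{4.1}) with $\lambda=0$.
Its martingale part has bounded expected quadratic variation, and its compensator has bounded total variation. Under these conditions,
the solutions of the linear equations converge together with their driving processes [see Kurtz and Protter (1991), Theorem 5.4]. This
proves the assertion for $\lambda=0$.

For general $\lambda$, the matrix $T^J_t(0)^{-1}T^J_t(\lambda)$ is the ordered product of the factors
$$
I+(e^{\ii\lambda/J}-1)\,T^J_s(0)^{-1}\operatorname{diag}(I,0)\,T^J_s(0),
$$
where $s$ runs through the grid points. This is an Euler scheme for the ordinary differential equation satisfied by
$T_t(0)^{-1}T_t(\lambda)$, and its coefficients converge uniformly. The assertion follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T4.1}.}
Let $\xi_J$ be the process of all $\lambda$ for which $U_J(\theta_J+\lambda/J)$ has the eigenvalue $1$. Put $k=\lceil\delta J\rceil$
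and
$$
W(\lambda',\lambda)=e^{\ii J\theta_J}\,T^J_1(\lambda)\cdot Y^J_k(\lambda').
$$
Then $\xi_J$ is generated by the path $W(\lambda,\lambda)$. Let $\xi_J^\delta$ be generated in the same way by $W(0,\lambda)$.

We first show that the counts of $\xi_J^\delta$ in finitely many intervals converge jointly to those of $\xi^\delta$. Apply Lemma
\ref{L4.2} on $[\delta',\delta]$. Every subsequential limit law of $Y^J_k(0)$ arises by running the diffusion with $\lambda=0$ from
time $\delta'$ to time $\delta$. Since $\delta'>0$ is arbitrary, the limit is $\nu$. Now $Y^J_k(0)$ and $T_1^J$ are independent, and
the law of $Y_1(\cdot)$ is rotation invariant. So $W(0,\cdot)$ converges in distribution to $Y_1(\cdot)$, locally uniformly. The
phases converge as well, being increments of a continuous argument of the determinant. For fixed $\lambda$, almost surely
$Y_1(\lambda)$ does not have the eigenvalue $1$. The claim now follows from (\ref{2.3}).

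Next we compare $\xi_J$ with $\xi_J^\delta$. Let $\mathcal F$ be generated by the $A_j$ with $j<j_0$. By (\ref{2.8}) and Lemma
\ref{L4.1},
$$
\E[\tr\Lambda_k(\theta)\mid\mathcal F]\le C\big(k+\sqrt k\,\sup_\vartheta\tr\Lambda_{j_0}(\vartheta)\big)
$$
uniformly for $\theta$ near $\lim\theta_J$. The supremum is finite and its law does not depend on $J$. For fixed $\lambda$, the path
$\lambda'\mapsto W(\lambda',\lambda)$ is increasing, with velocity $J^{-1}P_{k,J}^*\Lambda_k(\theta_J+\lambda'/J)P_{k,J}$. Here
$P_{k,J}$ belongs to the recursion with parameter $\theta_J+\lambda/J$, started at time $k$. We condition on the $A_j$ with $j<k$ and
apply Lemma \ref{L4.1} again. The phase $\phi(\lambda)$ of this path between $0$ and $\lambda$ then satisfies
$$
\E[\phi(\lambda)\mid\mathcal F]\le C|\lambda|J^{-1}(J/k)^{1/2}k+o_P(1)=C|\lambda|\delta^{1/2}+o_P(1).
$$
The phase around a closed loop in the $(\lambda',\lambda)$-plane is zero. So, by (\ref{2.3}), $\xi_J(a,b]=\xi_J^\delta(a,b]$ unless,
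for $\lambda=a$ or $\lambda=b$, the matrix $W(0,\lambda)$ has an eigenphase within $\phi(\lambda)$ of $0$. The limit law of
$W(0,\lambda)$ is $\nu$, under which an eigenphase lies in $[-\eta,\eta]$ with probability at most $r\eta/\pi$. Taking
$\eta=\delta^{1/4}$ we obtain
$$
\limsup_{J\to\infty}\PP\big(\xi_J(a,b]\ne\xi_J^\delta(a,b]\big)\le C_{a,b}\,\delta^{1/4}.
$$

Thus, for finitely many intervals, the joint laws of the counts of $\xi^\delta$ are Cauchy in total variation as $\delta\to0$, and
those of $\xi_J$ converge to the same limit. The $\xi^\delta$ have bounded intensity, so they are tight and their limit points have no
fixed atoms. It follows that $\xi^\delta$ and $\xi_J$ converge in distribution to the same point process $\xi$ [see Kallenberg (2002),
Chapter 16]. Replacing $\theta_J$ by $\theta_J+c/J$ translates $\xi_J$ and does not change the limit, so $\xi$ is stationary.

Finally take $\theta_J=\theta_0$, where $x_0=(1+\cos\theta_0)/2$. By Lemma \ref{L2.1}, a point $\lambda$ of $\xi_J$ in a bounded set
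corresponds to the rescaled root $-\lambda+O(1/n)$. Since $\xi$ is symmetric under reflection, the proof is complete.
\hfill$\Box$\bigskip

Our last result identifies the two indices of the limit. Recall that $\beta^*=\beta+2\gamma/r$.

\begin{theorem}\label{T4.2}
Let $N(\lambda)=\xi(0,\lambda]$.
\begin{itemize}
\item[(a)] $\E N(\lambda)=r\lambda/2\pi$. As $\lambda\to\infty$,
$$
\operatorname{Var}N(\lambda)=\frac{2\log\lambda}{\beta^*\pi^2}+O(\sqrt{\log\lambda}),\qquad
\frac{N(\lambda)-r\lambda/2\pi}{\sqrt{\log\lambda}}\ \stackrel{\mathcal D}{\longrightarrow}\ \mathcal N\Big(0,\frac2{\beta^*\pi^2}\Big).
$$
\item[(b)] As $\lambda\to\infty$, $\log\PP(N(\lambda)=0)=-(\beta^*/64+o(1))(r\lambda)^2$.
\item[(c)] Let $r\ge2$. There is $c>0$ such that $\PP(N(\lambda)\ge2)\ge c\lambda^{\beta+2}$ for $0<\lambda\le1$. If
$\kappa>\beta+1$, which holds for the uniform distribution, then also $\PP(N(\lambda)\ge2)\le C\lambda^{\beta+2}$ for some $C$.
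\end{itemize}
\end{theorem}

\begin{proof}
We work with $N^\delta=\xi^\delta(0,\lambda]$, which converges to $N(\lambda)$ in total variation. All constants are independent of
$\delta$, which is taken small in terms of $\lambda$. By (\ref{2.3}), $|N^\delta-\varphi_1/2\pi|<r$, and by (\ref{4.4}),
$\E\varphi_t\le r\lambda t$.

(a) Let $\lambda\ge1$. Since $|D_t|^4\le C\varphi_t$, the $L^2$ norm of $\langle M\rangle_{1/\lambda}$ is at most
$C\int_0^{1/\lambda}(\lambda t)^{1/2}dt/t=O(1)$. For $t\ge1/\lambda$ write $|D_t|^2=2r-2\operatorname{Re}g_t$ with
$g_t=\langle Y_t(0),Y_t(\lambda)\rangle$. By (\ref{4.2}),
$$
dg_t=\ii\lambda g_t\,dt+O(1/t)\,dt+dM'_t,
$$
where $M'$ is a martingale whose quadratic variation grows at the rate $O(1/t)$. Divide by $\ii\lambda t$ and integrate by parts. As
$g$ is bounded, this shows that $\int_{1/\lambda}^1g_t\,dt/t$ is bounded in $L^2$. Therefore
$$
\langle M\rangle_1=\frac{4r}\kappa\log\lambda+O(1)\qquad\mbox{in }L^2 .
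$$
We have $N^\delta-r\lambda/2\pi=M_1/2\pi+O(1)$ and $r/\kappa=2/\beta^*$. By the Burkholder inequality the fourth moment of $N^\delta$
stays bounded as $\delta\to0$, and the formulas for the mean and variance follow. (The formula for the mean extends to $\lambda<1$ by
stationarity.) Asymptotic normality follows from the martingale central limit theorem, if we choose $\delta=\delta(\lambda)$ so that
the total variation distance between $N^\delta$ and $N(\lambda)$ tends to $0$.

(b) Note that $\beta^*r^2/64=\kappa r/32$. If $N^\delta=0$, then $\varphi_1<2\pi r$. As $\varphi_t\ge0$, this implies
$$
\int_\delta^1t\,dM_t=\varphi_1-\int_\delta^1\varphi_t\,dt-\frac{r\lambda(1-\delta^2)}2\le2\pi r-\frac{r\lambda(1-\delta^2)}2 .
$$
The martingale on the left has quadratic variation at most $4r/\kappa$. The exponential martingale inequality gives
$\PP(N(\lambda)=0)\le\exp\{-\kappa r(\lambda-4\pi)^2/32\}$ for $\lambda>4\pi$.

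For the lower bound, consider the increasing path $\lambda'\mapsto Y_t(0)^*Y_t(\lambda')$, which starts at $I$ and is unitarily
conjugate to a path in $\Sigma$. Let $W_t$ be its value at $\lambda$, and let $\psi_1,\dots,\psi_r\ge0$ be its eigenphases there,
continued from $0$. In increasing order they are continuous in $t$, and their sum is $\varphi_t$. Let $\mathcal A$ be the event that
all $\psi_i\le\pi$ at $t=1$. On $\mathcal A$ the spectrum of the whole path lies in the upper half circle. If in addition
$\|Y_1(0)-\ii I\|<1$, then $Y_1(0)^*Y_1(\lambda')-Y_1(0)^*$ is invertible for all $\lambda'\in[0,\lambda]$, that is $N^\delta=0$. The
event $\mathcal A$ is invariant under (\ref{2.1}), so it is independent of $Y_1(0)$. Hence $\PP(N^\delta=0)\ge c\,\PP(\mathcal A)$.

Fix $\eta>0$ and put $t_0=\lambda^{-2}$ and $c_t=(1+\eta)\lambda+\lambda^{1/2}/t$. Let $\tilde\PP$ be the Girsanov transform under
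which $Z$ has the drift
$$
b_t=-\tfrac{\ii}8\,c_t\sqrt{\kappa t}\;D_t\qquad(t_0\le t\le1).
$$
Its relative entropy is
\begin{equation}\label{4.5}
\mathcal K=\tilde\E\int_{t_0}^1|b_t|^2dt\le\frac{\kappa r}{16}\int_{t_0}^1c_t^2\,t\,dt=\frac{\kappa r}{32}(1+\eta)^2\lambda^2+O(\lambda^{3/2}).
\end{equation}
The matrix $B=(2I-W-W^*)/4$ has the eigenvalues $s_i=\sin^2(\psi_i/2)$. Inserting $b_t$ into (\ref{4.2}), we see that the terms
containing $\lambda$ and $b_t$ contribute $\ii W(\lambda I-c_tB)\,dt$ to $dW$. Hence, for an integer $a\ge2$, the drift of $\tr B^a$
under $\tilde\PP$ is
\begin{equation}\label{4.6}
\frac a2\sum_{i=1}^rs_i^{a-1}\sin\psi_i\,(\lambda-c_ts_i)+O\big(a^2\|B\|^{a-2}/t\big).
\end{equation}
Choose $a=\lfloor\lambda^{1/4}\rfloor$ and $q_0=(1+\eta)^{-1}<q_1<q_2<1$. Since $\E\varphi_{t_0}\le r/\lambda$, with probability
tending to $1$ all $\psi_i$ lie in $[0,\pi]$ and $\|B\|\le q_0$ at time $t_0$. On this event, stop the process when $\|B\|$ reaches
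$q_2$. Until then all $\psi_i$ stay in $[0,\pi)$.

In (\ref{4.6}), the terms with $s_i\ge q_0$ are nonpositive, and the others add up to at most $ra\lambda q_0^{a-1}$. If
$q_1\le\|B\|\le q_2$, the term with the largest $s_i$ is at most $-c\,a\lambda^{1/2}\|B\|^{a-1}/t$, and it absorbs the error term for
large $\lambda$. If $\|B\|\le q_1$, the error term is $O(a^2q_1^a/t)$. In all cases the drift is at most $C\lambda^2q_1^a/t$. By
optional stopping, the level $q_2$ is reached before time $1$ with probability at most $C\lambda^3(q_1/q_2)^a$, which tends to $0$.
Thus $\tilde\PP(\mathcal A)\to1$, uniformly in $\delta<t_0$. The entropy inequality
$-\log\PP(\mathcal A)\le(\mathcal K+\log2)/\tilde\PP(\mathcal A)$ and (\ref{4.5}) give the lower bound, since $\eta$ is arbitrary.

(c) The eigenphase density of $\nu$ shows that, for $0<\varepsilon\le1$,
\begin{equation}\label{4.7}
\nu\big(\mbox{at least two eigenphases lie in }[-\varepsilon,0)\big)\asymp\varepsilon^{\beta+2}.
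\end{equation}
Let $v$ be the minimum over $[0,1]$ of the smallest eigenvalue of the velocity of $Y_1$. Both $v$ and $\varphi_1$ are invariant under
(\ref{2.1}), so they are independent of $Y_1(0)$. Restricting the integral in (\ref{4.3}) to $[1/2,1]$, we find $v_0\in(0,1)$ with
$\PP(v\ge v_0)\ge1/2$ for all $\delta\le1/2$. If $v\ge v_0$ and $Y_1(0)$ has two eigenphases in $[-v_0\lambda,0)$, then
$N^\delta\ge2$. This proves the lower bound.

Conversely, if $N^\delta\ge2$ and $\varphi_1\le1$, then $Y_1(0)$ has two eigenphases in $[-\varphi_1,0)$. With $q=\beta+2$, it follows
from (\ref{4.7}) and Markov's inequality that $\PP(N^\delta\ge2)\le C\,\E\varphi_1^q$. By (\ref{4.4}) and $|D_t|\le\varphi_t$,
$$
\frac d{dt}\E\varphi_t^q\le qr\lambda\,\E\varphi_t^{q-1}+\frac{q(q-1)}{\kappa t}\,\E\varphi_t^q .
$$
So $y=\|\varphi_t\|_q$ satisfies $y'\le r\lambda+(q-1)y/(\kappa t)$. If $\kappa>q-1=\beta+1$, this gives
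$y\le r\lambda t/\{1-(q-1)/\kappa\}$, and the upper bound follows. For the uniform distribution,
$\kappa=2+\beta(r-1)\ge\beta+2$.
\end{proof}

\begin{remark}\rm
The process $\mathrm{Sine}_b$ of intensity $1/2\pi$ satisfies the limit theorem in (a), and also (b), with $r=1$ and $b$ in place of
$\beta^*$ [see Kritchevski, Valk\'o and Vir\'ag (2012) and Valk\'o and Vir\'ag (2010)]. It also satisfies
$\PP(N(\lambda)\ge2)=O(\lambda^{b+2})$. To see this, apply the Cauchy--Schwarz inequality and the Morris integral to the two point
function of the circular ensemble [see Forrester (2010) for these formulas]. If $\xi$ were a rescaled $\mathrm{Sine}_b$ process, (b)
would force $b=\beta^*$, while the lower bound in (c) would force $b\le\beta$. So for $r\ge2$ and $\gamma>0$, the process $\xi$ is not
of this form for any $b$. By Theorem \ref{T3.2}, the results of this section include the bulk limit of the Moore--Read density
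(\ref{1.3}) for every integer $m\ge3$, with indices $m-2$ and $m$.
\end{remark}

\bigskip
\noindent{\Large References}
\bigskip

\begingroup\parindent0pt\parskip4pt
M. Birke, H. Dette (2008). A note on random orthogonal polynomials on a compact interval. arXiv:0809.4936.

F. C. Chang, J. H. B. Kemperman, W. J. Studden (1993). A normal limit theorem for moment sequences. Ann. Probab. 21, 1295--1309.

D. Damanik, A. Pushnitski, B. Simon (2008). The analytic theory of matrix orthogonal polynomials. Surv. Approx. Theory 4, 1--85.

H. Dette, J. Nagel (2012). Matrix measures, random moments, and Gaussian ensembles. J. Theoret. Probab. 25, 25--49.

H. Dette, B. Reuther (2010). Random block matrices and matrix orthogonal polynomials. J. Theoret. Probab. 23, 378--400.

H. Dette, W. J. Studden (2002). Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. Linear
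Algebra Appl. 345, 169--193.

J. Faraut, A. Kor\'anyi (1994). Analysis on Symmetric Cones. Oxford University Press.

P. J. Forrester (2010). Log-Gases and Random Matrices. Princeton University Press.

F. Gamboa, J. Nagel, A. Rouault (2018). Sum rules and large deviations for spectral matrix measures in the Jacobi ensemble.
arXiv:1811.06311.

M. Guhlich, J. Nagel, H. Dette (2010). Random block matrices generalizing the classical Jacobi and Laguerre ensembles. J. Multivariate
Anal. 101, 1884--1897.

O. Kallenberg (2002). Foundations of Modern Probability, 2nd edition. Springer.

R. Killip (2008). Gaussian fluctuations for $\beta$ ensembles. Int. Math. Res. Not., rnn007.

R. Killip, I. Nenciu (2004). Matrix models for circular ensembles. Int. Math. Res. Not. 50, 2665--2701.

R. Killip, M. Stoiciu (2009). Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles. Duke Math. J.
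146, 361--399.

E. Kritchevski, B. Valk\'o, B. Vir\'ag (2012). The scaling limit of the critical one-dimensional random Schr\"odinger operator. Comm.
Math. Phys. 314, 775--806.

T. G. Kurtz, P. Protter (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. Ann. Probab. 19,
1035--1070.

G. Moore, N. Read (1991). Nonabelions in the fractional quantum Hall effect. Nuclear Phys. B 360, 362--396.

B. Rider, B. Valk\'o (2024). Solvable families of random block tridiagonal matrices. arXiv preprint.

B. Valk\'o, B. Vir\'ag (2009). Continuum limits of random matrices and the Brownian carousel. Invent. Math. 177, 463--508.

B. Valk\'o, B. Vir\'ag (2010). Large gaps between random eigenvalues. Ann. Probab. 38, 1263--1279.

B. Valk\'o, B. Vir\'ag (2014). Random Schr\"odinger operators on long boxes, noise explosion and the GOE. Trans. Amer. Math. Soc. 366,
3709--3728.
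\par\endgroup

\end{document}
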